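# K-means Clustering via Nonexpansive PCA: Sharp Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance left unexplained by $K-1$ principal components is a lower bound on the K-means objective. This bound can be arbitrarily poor, and it vanishes when the dimension $d$ is less than $K$. It stays valid if the data are first passed through a feature map that increases no distance. We prove that, with the best such map, PCA determines the K-means objective of every data set within a factor $O(\min\{d,\log K\})$, and that this order is optimal. More generally, for all $d$, $K$ and $M\ge K$, we determine up to absolute constants the worst ratio between the $M$-means objective and this bound. A sharp higher-order Poincaré inequality follows: every Euclidean embedding of a graph has K-means cost at most $O(\log K)$ times its Dirichlet energy divided by the $(K+1)$-st Laplacian eigenvalue. As an application, we improve the polynomial-time approximation guarantees for sparsest cut on graphs with few small eigenvalues.

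## 1. Introduction

Clustering and dimension reduction are two basic ways to summarize data. K-means replaces the points by $K$ centroids, and principal component analysis (PCA) replaces them by a few coordinates. The first is a hard combinatorial problem, while the second is an eigenvalue computation.

Ding and He (2004), building on Zha et al. (2002), showed that PCA is a continuous relaxation of K-means. They derived an eigenvalue lower bound on the objective and extended the relaxation to kernels. Related work shows that one can approximately solve K-means by solving it inside a principal subspace (Drineas et al., 2004; Cohen et al., 2015). These results do not reverse the eigenvalue bound, and for linear PCA no reversal is possible: points on a line leave no unexplained variance, whatever their clustering cost.

In this paper we show that the bound can be reversed once PCA may use a nonexpansive feature map, and we find the exact order of the loss. We assume no separation, eigengap or probabilistic model, and we need no extra clusters.

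The result also converts Laplacian eigenvalues of a graph into clusterings of its embeddings. This gives a sharp form of structure theorems of Kwok et al. (2013) and Oveis Gharan and Trevisan (2013). It improves the sparsest cut guarantees of the latter paper and of Rabani and Venkat (2017).

We fix some notation. Let $X=(x_1,\dots,x_n)$ be points in $\mathbb R^d$, with repetitions allowed, and let $n>K\ge2$. The optimal K-means objective is

$$J_K(X)=\min\sum_k\sum_{i\in C_k}|x_i-m_k|^2=\min\sum_k\frac1{2n_k}\sum_{i,j\in C_k}|x_i-x_j|^2, \tag{1}$$

over partitions into at most $K$ clusters $C_k$ with sizes $n_k$ and means $m_k$. It is also the minimum of $\mathrm{cost}(S)=\sum_i\mathrm{dist}(x_i,S)^2$ over sets $S$ of at most $K$ centers.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_i(x_i-\bar x)(x_i-\bar x)^T$, and let $G$ be the Gram matrix of the points. By Fan's theorem (Fan, 1949),

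$$P_K(X):=\sum_{k\ge K}\lambda_k=\min_Z\mathrm{Tr}\,(I-Z)G, \tag{2}$$

where $Z$ ranges over the rank-$K$ orthogonal projections of $\mathbb R^n$ that fix the all-ones vector. Projecting onto the cluster indicators gives the Ding–He bound $P_K\le J_K$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Nonexpansive PCA

A map $\phi$ from the data into a Hilbert space is *nonexpansive* if $|\phi(x_i)-\phi(x_j)|\le|x_i-x_j|$ for all $i,j$. Define

$$P_K^*(X)=\max_{\phi\text{ nonexpansive}}P_K(\phi(X)).$$

By Eq. (1), such a map cannot increase $J_K$. Hence $P_K\le P_K^*\le J_K$.

Computing $P_K^*$ is a semidefinite program, since it maximizes a sum of smallest eigenvalues of a centered Gram matrix under linear constraints. Maximizing the whole trace under distance constraints is the idea of maximum variance unfolding (Weinberger & Saul, 2006).

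**Theorem 2.1.** For $d\ge1$ and $2\le K\le M$, put

$$\Gamma=1+\Big(\frac KM\Big)^{2/d}\omega,\qquad \omega=\frac{\min\{d,\ln K\}}{\ln\big(2+\min\{d,\ln M\}/\ln K\big)}.$$

Every data set in $\mathbb R^d$ satisfies $J_M\le C\,\Gamma P_K^*$, and some data set in $\mathbb R^d$ satisfies $J_M\ge c\,\Gamma P_K^*>0$. In particular,

$$P_K^*\le J_K\le C\min\{d,\ln K\}\,P_K^*, \tag{3}$$

and the factor has the optimal order for all $d$ and $K$.

The upper bound is proved in §3 and §4, and the lower bound in §5.

**Remarks.** (1) In high dimension, polynomially many extra clusters do not remove the logarithm. With $\ln M\ge K^{\varepsilon}\ln K$ and $0<\varepsilon\le1$, the factor drops to $O(1/\varepsilon)$. (2) The map must depend on the data. A fixed Lipschitz curve $\phi$ in Hilbert space is differentiable at some $t$. For $X=(t-h,t,t+h)$ we then have $J_2(X)=h^2/2$ but $P_2(\phi(X))=o(h^2)$.

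The case of separated clusters shows what a good map looks like.

**Proposition 2.2.** Given a partition into $K$ clusters, let $r_i$ be the distance from $x_i$ to its cluster mean. Let $\lambda$ be the largest eigenvalue among the $K$ within-cluster scatter matrices. Suppose that

$$|x_i-x_j|^2\ge r_i^2+r_j^2+\lambda/n_k+\lambda/n_l\qquad(i\in C_k,\ j\in C_l,\ k\ne l).$$

Then the partition is optimal and $P_K^*=J_K$.

**Proof.** Send $x_i$, for $i\in C_k$, to $(x_i-m_k,\sqrt{\lambda/n_k})$ in the $k$-th of $K$ orthogonal copies of $\mathbb R^{d+1}$. This map is nonexpansive. The cluster indicators are eigenvectors of its Gram matrix with the largest eigenvalue, $\lambda$. The projection onto them therefore attains the minimum in Eq. (2), with value $\sum_ir_i^2$. Thus $\sum_ir_i^2\le P_K^*\le J_K\le\sum_ir_i^2$. □

Exactness under separation is known for the relaxation of Peng and Wei (2007); see Awasthi et al. (2015). The map above gives each cluster one strong direction and spreads the remaining variance over many others. We will obtain both effects without separation.

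### Features with local bandwidth

A *base map* is a $b$-Lipschitz map $\gamma$ from $\mathbb R^d$ to the unit sphere of a Hilbert space, with $\langle\gamma(x),\gamma(y)\rangle\ge0$. We take the space to be the closed span of its values. Two base maps are needed.

The *Gaussian map* is

$$\gamma(x)=e^{-b^2|x|^2/2}\bigoplus_{q\ge0}\frac{(bx)^{\otimes q}}{\sqrt{q!}},\qquad\langle\gamma(x),\gamma(y)\rangle=e^{-b^2|x-y|^2/2}. \tag{4}$$

It is $b$-Lipschitz because $1-e^{-t}\le t$.

The *box map of range $R$* is $\gamma(x)=h(\cdot-x)\in L^2(\mathbb R^d)$. Here $a=R/\sqrt d$, and $h(z)=\prod_l\sqrt{2/a}\cos(\pi z_l/a)$ on $[-a/2,a/2]^d$, with $h=0$ elsewhere. The partial derivatives of $h$ are orthogonal and have norm $\pi/a$, so $b=\pi\sqrt d/R$. The inner product vanishes when $|x-y|\ge R$.

Let $S$ be a finite set of centers and $r(x)=\mathrm{dist}(x,S)$. For $x\notin S$ and $\ell\in\mathbb Z$, put $\chi_\ell(x)=\cos\big(\frac\pi2(\log_2r(x)-\ell)\big)$ if

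$$r(x)/2<2^\ell<2r(x), \tag{5}$$

and $\chi_\ell(x)=0$ otherwise. Then $\sum_\ell\chi_\ell(x)^2=1$. Define

$$u(x)=\bigoplus_\ell\chi_\ell(x)\,\gamma(2^{-\ell}x),\qquad\psi(x)=r(x)u(x),$$

with $u=\psi=0$ on $S$. Local bandwidths are familiar in spectral clustering (Zelnik-Manor & Perona, 2004), as is the gluing of scales in metric embeddings (Lee, 2005).

**Lemma 2.3.** The map $\psi$ is $(4+2b)$-Lipschitz and $|\psi(x)|=r(x)$. For $x,y\notin S$, we have $u(x)\perp u(y)$ unless $1/4<r(x)/r(y)<4$.

**Proof.** The norm is immediate, and the orthogonality follows from Eq. (5). Move at unit speed along a segment avoiding $S$. Almost everywhere, $r$ has speed at most $1$ and the vector $(\chi_\ell)$ has speed at most $\pi/(2r\ln2)<3/r$. Each active $\gamma(2^{-\ell}x)$ has speed at most $2b/r$. So $\psi$ has speed at most $1+3+2b$. It is continuous at $S$ because $|\psi|=r$. □

## 3. K-way Clustering

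Call a clustering into $K$ nonempty clusters *stable* if each center is the mean of its cluster, each point is assigned to a nearest center, and replacing one center by a data point never lowers the cost. Such swaps are the moves of local search (Kanungo et al., 2004). When $J_K>0$, an optimal clustering is stable, so the following theorem gives Eq. (3).

**Theorem 3.1.** Every stable clustering of cost $J>0$ satisfies $J\le C\min\{d,\ln K\}P_K^*$.

The feature map will be explicit in the centers $S=\{m_1,\dots,m_K\}$. Write

$$r_i=r(x_i),\qquad T_k=\sum_{i\in C_k}r_i^2,\qquad f=\max_i\sum_j\big(r_j^2-|x_j-x_i|^2\big)_+ .$$

Thus $f>0$ is the largest gain from adding one data point as a center.

Let $N_i=\{j:|x_j-x_i|\le r_i/4\}$. For $j\in N_i$ we have $r_j\ge3r_i/4\ge3|x_j-x_i|$. Therefore

$$\sum_{j\in N_i}r_j^2\le\tfrac98f. \tag{6}$$

### Margin features

Let $s_k(x)=\min_{l\ne k}|x-m_l|$ and $\rho_k=s_k(m_k)$. Replacing $m_k$ by the point that attains $f$ gives a cost of at most $J+\sum_{i\in C_k}(s_k(x_i)^2-r_i^2)-f$. Hence

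$$f\le\sum_{i\in C_k}\big(s_k(x_i)^2-r_i^2\big)\le n_k\rho_k^2. \tag{7}$$

The first inequality is stability. The second holds because sending all of $C_k$ to the other center nearest to $m_k$ adds exactly $n_k\rho_k^2$.

Define $g_k(x)=(s_k(x)-|x-m_k|)_+$. Each $g_k$ is 2-Lipschitz, and at most one is nonzero at any point. So $g=(g_1,\dots,g_K)$ is $\sqrt8$-Lipschitz. The vector $\mathbf g_k=(g_k(x_i))_i\in\mathbb R^n$ is supported on $C_k$, where

$$\rho_k-2r_i\le g_k(x_i)=s_k(x_i)-r_i\le\rho_k. \tag{8}$$

By Eq. (7) and Cauchy–Schwarz,

$$f\le|\mathbf g_k|^2+2|\mathbf g_k|\sqrt{T_k}. \tag{9}$$

In particular $\mathbf g_k\ne0$. The orthonormal vectors $\mathbf h_k=\mathbf g_k/|\mathbf g_k|$ will serve as cluster indicators.

### Residual features

Put $\delta=10^{-3}/\sqrt K$. Take the Gaussian map with $b^2=128\ln(1/\delta)$ or the box map of range $1/8$, whichever has smaller $b$. Then $b^2\le C\min\{d,\ln K\}$, and $\langle\gamma(x),\gamma(y)\rangle\le\delta$ whenever $|x-y|\ge1/8$.

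The Gram matrix of $\psi(X)$ is $W_{ij}=r_ir_j\kappa_{ij}$, where $\kappa_{ij}=\langle u(x_i),u(x_j)\rangle\in[0,1]$. By Eq. (5), $\kappa_{ij}\le\delta$ for $j\notin N_i$. With Eq. (6) this gives

$$\mathrm{Tr}\,W=J,\qquad\|W\|_F^2\le\tfrac98fJ+\delta^2J^2. \tag{10}$$

The next lemma shows that the indicators miss a fixed share of this trace.

**Lemma 3.2.** For every $k$, $\ \mathbf h_k^TW\mathbf h_k\le(0.99+\delta)T_k$.

**Proof.** Write $h_i$ for the entries of $\mathbf h_k$. Suppose first that $\sum_{j\in N_i\cap C_k}r_j^2\le0.99\,T_k$ for all $i\in C_k$. Since $2h_ih_jr_ir_j\le h_i^2r_j^2+h_j^2r_i^2$,

$$\mathbf h_k^TW\mathbf h_k\le\sum_{i\in C_k}h_i^2\sum_{j\in C_k}\kappa_{ij}r_j^2\le(0.99+\delta)T_k.$$

Otherwise, for some $i\in C_k$, the set $N=N_i\cap C_k$ carries more than $0.99\,T_k$. Then $r_i>0$. For $j\in N$, the angle between $x_j-m_k$ and $x_i-m_k$ has cosine at least $\sqrt{15}/4>0.96$. Projecting the identity $\sum_{j\in C_k}(x_j-m_k)=0$ onto the direction of $x_i-m_k$ gives

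$$0.96\sum_{j\in N}r_j\le\sum_{j\in C_k\setminus N}r_j\le0.1\sqrt{n_kT_k}.$$

Eqs. (6) and (7) give $0.99\,T_k\le\frac98n_k\rho_k^2$. Hence

$$\sum_{j\in C_k}r_j\le0.21\sqrt{n_kT_k}\le n_k\rho_k/4.$$

By Eq. (8), the entries of $\mathbf g_k$ sum to at least $n_k\rho_k/2$. So $|\mathbf g_k|\ge\sqrt{n_k}\,\rho_k/2$, and every $h_j$ is at most $2/\sqrt{n_k}$. It follows that $\mathbf h_k^TW\mathbf h_k\le(\sum_jh_jr_j)^2\le0.42^2\,T_k$. □

### Combining the features

**Proof of Theorem 3.1.** The map $(g,\psi)$ has Gram matrix $W'+W$, where $W'=\sum_k\mathbf g_k\mathbf g_k^T$. Its squared Lipschitz constant is at most $8+(4+2b)^2\le C\min\{d,\ln K\}$. By Eq. (2), it suffices to show that $\mathrm{Tr}\,(I-Z)(W'+W)\ge cJ$ for every rank-$K$ orthogonal projection $Z$. Both matrices contribute nonnegatively to this trace.

Let $\Lambda=10^6$, and call a cluster *good* if $T_k\le\Lambda f$. The number $t$ of other clusters is at most $J/(\Lambda f)$. For a good cluster, Eq. (9) forces $|\mathbf g_k|^2\ge f/(9\Lambda)$. Put

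$$\Pi=\sum_{k\text{ good}}\mathbf h_k\mathbf h_k^T,\qquad\tau=\mathrm{Tr}\,(I-Z)\Pi .$$

If $\tau\ge J/(\Lambda f)$, then $W'\succeq\frac f{9\Lambda}\Pi$ gives $\mathrm{Tr}\,(I-Z)W'\ge J/(9\Lambda^2)$.

Otherwise,

$$\|Z-\Pi\|_F^2=2K-t-2\,\mathrm{Tr}\,Z\Pi=t+2\tau\le\min\{3J/(\Lambda f),\,2K\}.$$

Lemma 3.2 and Eq. (10) then give

$$\mathrm{Tr}\,ZW\le\mathrm{Tr}\,\Pi W+\|Z-\Pi\|_F\|W\|_F\le\Big(0.99+\delta+\sqrt{\tfrac{27}{8\Lambda}}+\delta\sqrt{2K}\Big)J\le0.995\,J.$$

Thus $\mathrm{Tr}\,(I-Z)W\ge J/200$. □

## 4. M-way Clustering

We now use PCA to decide where to add centers. Let $S$ be any finite set of centers, and build $\psi$ from any base map. Let $V$ be spanned by the mean and the first $K-1$ principal directions of $\psi(X)$. Then $\dim V\le K$ and

$$\sum_i\mathrm{dist}(\psi(x_i),V)^2\le(4+2b)^2P_K^*.$$

Write $\Pi_V$ for the projection onto $V$. Call a data point $x$ *captured* if $|\Pi_Vu(x)|^2\ge1/2$. Then

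$$\sum_{x_i\text{ not captured}}r(x_i)^2\le2(4+2b)^2P_K^*. \tag{11}$$

We show that the cost of the captured points can be lowered with few new centers.

### Refinement in arbitrary dimension

The next step finds correlated directions and uses them to lower the variance. It is in the spirit of the global correlation method (Barak et al., 2011).

**Lemma 4.1.** Let $p\ge1$ be an integer, $\varepsilon=(8K)^{-1/p}$ and $B=500\,pP_K^*$. For every $S$ there is a set $S'$ with $|S'|\le17K|S|$ and

$$\mathrm{cost}(S')-B\le(1-\varepsilon^2/16)\,(\mathrm{cost}(S)-B).$$

**Proof.** Use the Gaussian map with $b^2=32p$. By Eq. (11), the captured points carry cost at least $\mathrm{cost}(S)-B$.

Assign each point to a nearest center, and consider the captured points assigned to one center. Translation preserves the inner products in Eq. (4), so it acts unitarily on each summand of $u$. Moving $V$ by the same unitary map, we may assume that this center is the origin.

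For such a point $x$,

$$u(x)=\bigoplus_{\ell,q}a_{\ell q}(x)\,(x/|x|)^{\otimes q},\qquad\sum_{\ell,q}a_{\ell q}(x)^2=1.$$

For each active $\ell$, the weights $a_{\ell q}^2/\chi_\ell^2$ form a Poisson distribution in $q$ with mean $\nu=b^2|x|^2/4^\ell\ge8p$. By the Chernoff bound, its mass below $p$ is at most $\exp(p-(1-1/e)\nu)\le e^{-4}$. Let $\tilde u(x)$ keep only the terms with $q\ge p$. Then

$$|\Pi_V\tilde u(x)|\ge2^{-1/2}-e^{-2}>1/2.$$

Call $x$ and $y$ *aligned* if $1/4<|x|/|y|<4$ and $|\langle x,y\rangle|>\varepsilon|x||y|$. If they are not aligned, then either they share no active scale or their cosine is at most $\varepsilon$ in absolute value. In both cases $|\langle\tilde u(x),\tilde u(y)\rangle|\le\varepsilon^p=1/(8K)$.

Among the points under consideration, choose a maximal family with no two aligned, and let $N$ be its size. The Gram matrix of its vectors $\tilde u(y)$ has norm at most $1+N/(8K)$. Hence

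$$N/4\le\sum_y|\Pi_V\tilde u(y)|^2\le K\Big(1+\frac N{8K}\Big),$$

so $N\le8K$.

Add the centers $\pm\varepsilon y/4$ for each $y$ in the family. Every point $x$ under consideration is aligned with some such $y$, possibly itself. The number $z=\varepsilon|y|/4$ then lies between $\varepsilon|x|/16$ and $\varepsilon|x|$. So the squared distance from $x$ to one of the two new centers is at most

$$|x|^2-2z\varepsilon|x|+z^2\le(1-\varepsilon^2/16)|x|^2.$$

Doing this at every center of $S$ proves the lemma. □

**Theorem 4.2.** In every dimension, for $M\ge K$ and $t=\ln M/\ln K$,

$$J_M\le C\Big(1+\frac{\ln K}{\ln(2+t)}\Big)P_K^*. \tag{12}$$

**Proof.** For $t<14$, use Theorem 3.1. Otherwise let $p=\lceil4\ln(8K)/\ln t\rceil$, so that $\varepsilon^2\ge t^{-1/2}$. Start from an optimal set of $K$ centers and apply Lemma 4.1 a total of $s=\lfloor(t-1)/6\rfloor\ge t/12$ times. Since $17K\le K^6$, we end with at most $K^{1+6s}\le M$ centers. Thus

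$$J_M\le500\,pP_K^*+e^{-\sqrt t/192}J_K.$$

Now use $J_K\le C(\ln K)P_K^*$ and $e^{-\sqrt t/192}\le C/\ln(2+t)$. □

### Refinement in low dimension

**Lemma 4.3.** Let $R>0$ and $0<\eta\le1$. By adding at most

$$2K\min\{(1+16R/\eta)^d,\ |S|(33/\eta)^d\}$$

centers to $S$, one can obtain cost at most $\eta^2\mathrm{cost}(S)+2(4+2\pi\sqrt d/R)^2P_K^*$.

**Proof.** Use the box map of range $R$. Choose a maximal family of captured points $y$ whose vectors $u(y)$ are orthogonal. It has at most $2K$ members, because $\sum_y|\Pi_Vu(y)|^2\le K$.

Each captured $x$ has $\langle u(x),u(y)\rangle\ne0$ for some member $y$. By Eq. (5), $r(y)/4<r(x)<4r(y)$ and $|x-y|<2Rr(y)$. Thus $x$ lies in the ball of radius $2Rr(y)$ about $y$. It also lies in the union of the balls of radius $4r(y)$ about the points of $S$.

For each $y$, cover either of these two sets by balls of radius $\eta r(y)/4$, and add their centers. A ball of radius $\rho$ can be covered by $(1+2\rho/\rho')^d$ balls of radius $\rho'$, which gives the count. Every captured $x$ is now within $\eta r(x)$ of a center, and Eq. (11) bounds the cost of the other points. □

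**Proof of the upper bound in Theorem 2.1.** There are three cases.

(a) Suppose $d\ge\ln M$. Then $(K/M)^{2/d}\ge e^{-2}$, and Eq. (12) gives the claim.

(b) Suppose $\ln K<d<\ln M$. Let $M_0=\lceil e^d\rceil\le M$. Eq. (12) gives $J_{M_0}\le C(1+\omega)P_K^*$. Put $\eta=1500M^{-1/d}$. If $\eta>1$, the bound $J_M\le J_{M_0}$ suffices. Otherwise apply Lemma 4.3 with $R=\sqrt d$ to an optimal set of $M_0$ centers. The total number of centers is at most $6e^{2d}(33/\eta)^d\le M$. Hence $J_M\le\eta^2J_{M_0}+CP_K^*\le C\,\Gamma P_K^*$.

(c) Suppose $d\le\ln K$. Then $\omega\ge d/\ln3$. Put $R=(M/K)^{1/d}/99$. If $R<1$, Theorem 3.1 suffices. Otherwise start from an optimal set of $K$ centers and apply Lemma 4.3 $d$ times with $\eta=1/2$. This uses at most $K+2Kd(33R)^d\le K(99R)^d=M$ centers, and gives

$$J_M\le4^{-d}J_K+C(1+d/R^2)P_K^*.$$

Since $J_K\le CdP_K^*$, the right side is at most $C\,\Gamma P_K^*$. □

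## 5. Clustering on Graphs

Let $w_{ij}\ge0$ be the edge weights of an undirected graph on $\{1,\dots,n\}$. Let $L$ be its Laplacian, with eigenvalues $0=\mu_1\le\mu_2\le\cdots$. The Dirichlet energy of an embedding $X$ is $\mathcal E(X)=\sum_{i<j}w_{ij}|x_i-x_j|^2$. The classical Poincaré inequality is $J_1(X)\le\mathcal E(X)/\mu_2$, where $J_1$ is the total variance. Its connection with maximum variance unfolding is due to Sun et al. (2006).

**Theorem 5.1.** For every graph with $\mu_{K+1}>0$, every embedding $X$ in $\mathbb R^d$ and every $M\ge K$,

$$J_M(X)\le C\,\Gamma\,\frac{\mathcal E(X)}{\mu_{K+1}}. \tag{13}$$

The same holds with the factor of Eq. (12) in place of $\Gamma$. For all $d,K,M$, there are a graph and an embedding with $J_M(X)\ge c\,\Gamma\,\mathcal E(X)/\mu_{K+1}>0$.

**Proof of the upper bounds.** Let $Z$ project onto the first $K$ eigenvectors of $L$, chosen to include the constant vector. Then $I-Z\preceq L/\mu_{K+1}$. For a nonexpansive $\phi$, Eq. (2) gives $P_K(\phi(X))\le\mathcal E(\phi(X))/\mu_{K+1}$. Therefore

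$$P_K^*(X)\le\mathcal E(X)/\mu_{K+1}. \tag{14}$$

Combine this with the upper bounds of §4. □

Three earlier lines of work are close to this theorem.

(a) Kwok et al. (2013) approximate a nonnegative scalar function by one with about $2K$ values, with squared error $O(\mathcal E/\mu_K)$. Theorem 5.1 uses only $K$ values and covers vector-valued maps.

(b) Oveis Gharan and Trevisan (2013) cover most points of a semidefinite embedding by few small balls, under an eigenvalue condition that is polylogarithmic in $K$. Theorem 5.1 controls the full objective, with the optimal factor.

(c) Higher-order Cheeger inequalities (Lee et al., 2014) run in the other direction. They obtain sparse cuts from small eigenvalues, whereas Eq. (13) obtains tight clusters from a large one.

### Matching examples

We now prove the last claim of Theorem 5.1. By Eq. (14), it also gives the lower bound in Theorem 2.1, where $P_K^*>0$ follows from $J_M>0$ and the upper bound. It suffices to give one example for each of the two terms of $\Gamma$.

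*The constant term.* On a line, place $16^{2M-j}$ points at $4^j$ for $j=1,\dots,2M$. Then $J_1\le2M\cdot16^{2M}$. The intervals $(4^j/2,\,3\cdot4^j/2)$ are disjoint, so any $M$ centers miss at least $M$ of them. Each missed interval costs at least $16^{2M}/4$. Thus $J_M\ge J_1/8$. For the complete graph, $\mathcal E/\mu_{K+1}=J_1$.

*The second term.* Let $D=\min\{d,\lceil\ln M\rceil\}$. Take the grid $X=\{1,\dots,N\}^D$ with its nearest-neighbor graph. Then $n=N^D$ and $\mathcal E\le nD$.

Choose a uniform grid point and add independent uniform noise from $[-\frac12,\frac12]^D$. Given the point's cluster, the sum has differential entropy at least $D\ln N-\ln M$ on average. Since the Gaussian maximizes entropy at a given second moment,

$$\frac{J_M}n+\frac D{12}\ge\frac{DN^2M^{-2/D}}{2\pi e}.$$

For large $N$ this gives $J_M\ge nDN^2M^{-2/D}/18$.

The Laplacian eigenvalues are $\sum_l4\sin^2(\pi a_l/2N)\ge4|a|^2/N^2$, for $a\in\{0,\dots,N-1\}^D$. For any $\theta>0$, the number of indices with $|a|^2\le y$ is at most

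$$e^{\theta y}\Big(\sum_{j\ge0}e^{-\theta j^2}\Big)^D. \tag{15}$$

We choose $y$ so that this is at most $K$.

If $K^{1/D}\ge6$, take $\theta=36K^{-2/D}\le1$ and $y=D/\theta$. The sum in Eq. (15) is at most $2/\sqrt\theta$, so the count is at most $(2e/6)^DK\le K$.

If $K^{1/D}<6$, put $t=D/\ln K>1/2$, $\ y=\ln K/(6\ln(2+t))$ and $e^{-\theta}=y/(D+y)$. Using $j^2\ge j$, the count is at most $(e(1+D/y))^y$. Since $e(1+D/y)\le6e(2+t)^2\le(2+t)^6$, this is at most $K$.

We have $\min\{d,\ln M\}\le D\le2\min\{d,\ln M\}$, so $y\ge c\,\omega K^{2/D}$ in both cases. Also $\mu_{K+1}\ge4y/N^2$. Therefore

$$\frac{J_M\,\mu_{K+1}}{\mathcal E}\ge\frac29\,yM^{-2/D}\ge c\,\omega\Big(\frac KM\Big)^{2/D}.$$

Either $D=d$, or $D\ge\ln M$ and the last factor is at least $e^{-2}$. This completes the proofs of Theorems 2.1 and 5.1. □

### 2-way cuts

The uniform sparsest cut problem minimizes the ratio

$$\frac{\mathcal E(\mathbf 1_A)}{J_1(\mathbf 1_A)}=\frac{n\,w(A,A^c)}{|A||A^c|}$$

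over nonempty proper vertex sets $A$. Its Goemans–Linial relaxation minimizes $\mathcal E(X)/J_1(X)$ over embeddings whose squared distances $d_{ij}=|x_i-x_j|^2$ obey the triangle inequality. Let $\sigma$ be the value of this relaxation.

Arora et al. (2009) round the relaxation with a loss of $O(\sqrt{\ln n})$. Two polynomial-time refinements replace $n$ by $K$. Oveis Gharan and Trevisan (2013) lose $O(\sqrt{\ln K})$ when $\mu_{K+1}$ exceeds the optimum by a factor $C\ln^{2.5}K$. Rabani and Venkat (2017) lose $O(\sqrt K)$ when $\mu_{K+1}\ge C\sigma$. Better factors are available in time exponential in $K$ (Guruswami & Sinop, 2013).

**Theorem 5.2.** Let the graph be connected, let $\alpha\ge1$, and suppose $\mu_{K+1}\ge C\alpha\sigma$ for a sufficiently large absolute constant $C$. Then a cut of ratio $O(K^{1/\alpha}\sqrt{\ln K})\,\sigma$ can be found in randomized polynomial time.

Taking $\alpha=1+\ln K$ lowers $\ln^{2.5}K$ to $\ln K$ in the first refinement. Taking $\alpha$ constant lowers $\sqrt K$ to $K^\varepsilon$ in the second, for any fixed $\varepsilon>0$, at the price of a larger constant in the hypothesis.

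The algorithm is that of Arora et al. We use their chaining argument, as sharpened by Lee (2005), in the form given by Barak and Steurer (2016). Our change is to take maxima over centroids. Chang et al. (2024) give a related refinement of this argument in terms of the sizes of balls.

**Proof.** Scale an optimal $X$ so that $n^{-2}\sum_{i,j}d_{ij}=1$. For a nonempty set $A$, let $z_i=\min_{j\in A}d_{ij}$. Then $|z_i-z_j|\le d_{ij}$. Averaging over thresholds shows that some level set of $z$ has ratio at most

$$\sigma\Big/\Big(n^{-2}\sum_{i,j}|z_i-z_j|\Big). \tag{16}$$

Suppose that some ball $A=\{j:d_{ij}\le1/8\}$ has at least $n/4$ points. From $d_{jl}\le z_j+z_l+1/4$, the mean of $z$ is at least $3/8$. Eq. (16) then gives ratio at most $16\sigma/3$. So assume that there is no such ball.

*Random sets.* Put the origin at a data point whose mean squared distance to the data is at most $1$. At least $n/2$ points have $|x_i|^2\le2$, and among them at least $n^2/8$ ordered pairs have $d_{ij}>1/8$. Let $(\xi,\xi_0)$ be a standard Gaussian vector, and put

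$$A=\{i:\langle\xi,x_i\rangle+\xi_0\le-1\},\qquad B=\{i:\langle\xi,x_i\rangle+\xi_0\ge1\}.$$

For each of these pairs, the two Gaussian values have a covariance matrix with entries bounded by $3$ and determinant at least $1/8$. Hence $\mathbb E|A||B|\ge3\beta n^2$ for an absolute constant $\beta\in(0,1)$.

*Clustering.* Let $\delta=\beta/16$, $\ t=K^{2/\alpha}$ and $M=\lceil K^t\rceil$. Since $\mathcal E(X)=\sigma n/2$, Eqs. (12) and (14) give $J_M\le\beta\delta n$ when the constant in the hypothesis is large enough. Fix optimal centers, and let $c_j$ be one nearest to $x_j$. The set $U=\{j:|x_j-c_j|^2\le\delta\}$ omits at most $\beta n$ points. These centers are used only in the analysis.

*Matching.* Let $k_0=\lceil\sqrt{2\ln M}\rceil$ and $\Delta=\delta/k_0$. Scan the unordered pairs in a fixed order, and greedily build a maximal matching between $A$ and $B$ from pairs with $d_{ij}\le\Delta$. Let $\mathcal M$ consist of its edges inside $U$. We claim that $\mathbb E|\mathcal M|<\beta n$.

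Suppose not. Negating $(\xi,\xi_0)$ exchanges $A$ and $B$ and preserves $\mathcal M$. So each $i\in U$ has the same probability $p_i$ of being an $A$-endpoint as of being a $B$-endpoint of $\mathcal M$, and $\sum_ip_i\ge\beta n$. For $i\in U$ and $0\le k\le k_0$, define

$$Y_i^k=\max\{\langle\xi,c_j-x_i\rangle:\ j\in U,\ d_{ij}\le k\Delta\}.$$

This is a maximum of at most $M$ centered Gaussians, each with standard deviation at most $s=2\sqrt\delta=\sqrt\beta/2$. Thus $0\le\mathbb EY_i^k\le s\sqrt{2\ln M}<k_0$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,Y_i^k\le s^2$.

If $\mathcal M$ matches $i\in A$ to $j\in B$, the triangle inequality gives, for $k<k_0$,

$$Y_i^{k+1}\ge Y_j^k+\langle\xi,x_j-x_i\rangle\ge Y_j^k+2.$$

Sum over $\mathcal M$ and take expectations. For an event $F$ of probability $p_i$, Cauchy–Schwarz gives $|\mathbb E[\mathbf 1_FY_i^k]-p_i\mathbb EY_i^k|\le s\sqrt{p_i}$. Also $\sum_i\sqrt{p_i}\le\sum_ip_i/\sqrt\beta$. Therefore $\Psi_k=\sum_ip_i\mathbb EY_i^k/\sum_ip_i$ satisfies

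$$\Psi_{k+1}\ge\Psi_k+2-2s/\sqrt\beta=\Psi_k+1.$$

This gives $\Psi_{k_0}\ge k_0$, a contradiction, and the claim follows.

*The cut.* The whole matching has expected size at most $2\beta n$. Delete its endpoints from $A$ and $B$ to obtain $A'$ and $B'$. Each deleted edge lowers the product of the sizes by at most $n$, so $\mathbb E|A'||B'|\ge\beta n^2$. With probability at least $\beta/2$, we then have $|A'||B'|\ge\beta n^2/2$. By maximality, $d_{ij}>\Delta$ between $A'$ and $B'$. Eq. (16) applied to $A'$ gives a cut of ratio at most

$$\sigma/(\beta\Delta)=O(\sqrt{\ln M})\,\sigma=O(K^{1/\alpha}\sqrt{\ln K})\,\sigma.$$

Independent repetitions raise the success probability. □

## 6. Discussion

Ding and He proposed that PCA and K-means are two forms of the same data reduction. Theorem 2.1 measures how far this holds for their optimal values. After a suitable nonexpansive map, the two agree within a constant factor whenever $d$ or $K$ is bounded. In general they differ by at most the order of $\min\{d,\ln K\}$, and grids attain this gap.

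Our constants are large, and we have not tried to optimize them. Eq. (3) is not a better approximation algorithm for K-means, since local search already achieves a constant factor (Kanungo et al., 2004). Its use is that any spectral upper bound on $P_K^*$ now yields a clustering, as in §5. We do not know whether the trade-off in Theorem 5.2 is optimal.

## References

Arora, S., Rao, S., & Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM*, *56*(2).

Awasthi, P., Bandeira, A., Charikar, M., Krishnaswamy, R., Villar, S., & Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. *Proc. ITCS*.

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proc. FOCS*.

Barak, B., & Steurer, D. (2016). *Proofs, beliefs, and algorithms through the lens of sum-of-squares*. Lecture notes.

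Chang, A., Naor, A., & Ren, K. (2024). Random zero sets with local growth guarantees. arXiv preprint.

Cohen, M., Elder, S., Musco, C., Musco, C., & Persu, M. (2015). Dimensionality reduction for k-means clustering and low rank approximation. *Proc. STOC*.

Ding, C., & He, X. (2004). K-means clustering via principal component analysis. *Proc. ICML*.

Drineas, P., Frieze, A., Kannan, R., Vempala, S., & Vinay, V. (2004). Clustering large graphs via the singular value decomposition. *Machine Learning*, *56*, 9–33.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. *Proc. Natl. Acad. Sci. USA*, *35*, 652–655.

Guruswami, V., & Sinop, A. K. (2013). Approximating non-uniform sparsest cut via generalized spectra. *Proc. SODA*.

Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R., & Wu, A. (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry*, *28*, 89–112.

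Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., & Trevisan, L. (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *Proc. STOC*.

Lee, J. R. (2005). On distance scales, embeddings, and efficient relaxations of the cut cone. *Proc. SODA*.

Lee, J. R., Oveis Gharan, S., & Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, *61*(6).

Oveis Gharan, S., & Trevisan, L. (2013). Improved ARV rounding in small-set expanders and graphs of bounded threshold rank. arXiv preprint.

Peng, J., & Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optimization*, *18*, 186–205.

Rabani, Y., & Venkat, R. (2017). Approximating sparsest cut in low rank graphs via embeddings from approximately low dimensional spaces. *Proc. APPROX/RANDOM*.

Sun, J., Boyd, S., Xiao, L., & Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, *48*, 681–699.

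Weinberger, K., & Saul, L. (2006). Unsupervised learning of image manifolds by semidefinite programming. *Int. J. Computer Vision*, *70*, 77–90.

Zelnik-Manor, L., & Perona, P. (2004). Self-tuning spectral clustering. *Advances in Neural Information Processing Systems 17*.

Zha, H., Ding, C., Gu, M., He, X., & Simon, H. (2002). Spectral relaxation for K-means clustering. *Advances in Neural Information Processing Systems 14*, 1057–1064.
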